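\documentclass[leqno]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ab}{\mathbf{A}}\newcommand{\Bb}{\mathbf{B}}\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}\newcommand{\Eb}{\mathbf{E}}\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}\newcommand{\Ib}{\mathbf{I}}\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Mb}{\mathbf{M}}\newcommand{\Pb}{\mathbf{P}}\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Sb}{\mathbf{S}}\newcommand{\Ub}{\mathbf{U}}\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}\newcommand{\Yb}{\mathbf{Y}}\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\At}{\widetilde{\mathbf{A}}}
\newcommand{\ab}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}\newcommand{\hb}{\mathbf{h}}\newcommand{\rb}{\mathbf{r}}
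\newcommand{\xb}{\mathbf{x}}\newcommand{\yb}{\mathbf{y}}\newcommand{\zb}{\mathbf{z}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\mub}{\boldsymbol{\mu}}\newcommand{\omb}{\boldsymbol{\omega}}
\newcommand{\win}[1]{\langle #1\rangle}
\newcommand{\clean}{\operatorname{clean}}\newcommand{\Eval}{\operatorname{Eval}}

\title{Componentwise Backward Stable Inverse Maintenance\\ for Arbitrary Matrices in Nearly Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sherman--Morrison--Woodbury (SMW) formula carries an inverse across a rank-one change in $O(n^2)$ operations, but its error depends on conditioning and on the matrices seen earlier. We show that both dependences can be removed at almost no asymptotic cost. For every fixed $\delta>0$, a randomized algorithm processes $m\ge n$ row replacements, column replacements and linear solves in $O(n^{2+\delta}\log(m/\epsilon))$ amortized floating-point operations each, using $\mathrm{polylog}(n)\cdot\log(m/\epsilon)$ bits of precision. Every computed solution is exact for a matrix whose entries differ from those of the current matrix by a relative amount at most $\epsilon$. Nothing is assumed about conditioning, signs or scaling. The requests arrive online, but must not depend on the random bits of the algorithm. As corollaries, we obtain unconditional componentwise bounds for updated systems $\Ab+\Ub\Vb^T$ and for updating, downdating and reweighting least squares problems.
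\end{abstract}

\section{Introduction}

Many algorithms solve a long sequence of linear systems in which each matrix differs from the previous one by a term of low rank. The standard tool is the Sherman--Morrison--Woodbury (SMW) formula
\begin{equation*}
(\Ab+\Ub\Vb^T)^{-1}=\Ab^{-1}-\Ab^{-1}\Ub(\Ib+\Vb^T\Ab^{-1}\Ub)^{-1}\Vb^T\Ab^{-1},
\end{equation*}
which is fast but can be inaccurate. Ma, Boutsikas, Ghadiri and Drineas~\cite{ma} bound the forward and backward errors of one application in terms of the norms of the update, of $\Ab$, of the capacitance matrix $\Ib+\Vb^T\Ab^{-1}\Ub$, and of the two inverses. They ask whether more can be said about the repeated applications that occur in optimization. We take up the underlying question: how much stability must be given up in order to update at roughly quadratic cost?

We measure stability in the strongest customary sense. A vector $\xh$ has \emph{componentwise backward error} at most $\epsilon$ for the system $\Ab\xb=\bb$ if
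\begin{equation}\label{eq:goal}
(\Ab+\Delta\Ab)\xh=\bb\qquad\text{for some }\Delta\Ab\text{ with }|\Delta\Ab|\le\epsilon|\Ab|.
\end{equation}
Here $\Ab$ is the \emph{current} matrix. Zeros stay zero, tiny entries keep their leading digits, and data that have been removed may leave no error behind. The SMW formula fails this test even on well-conditioned matrices. Let
\begin{equation*}
\Ab=\begin{pmatrix}1&0&0\\-1&1&0\\-\gamma&-1&1\end{pmatrix},
\end{equation*}
with $\gamma>0$ below the unit roundoff. The entry $(\Ab^{-1})_{31}=1+\gamma$ is stored as $1$. If the second row is replaced by $\eb_2^T$, the updated inverse returns $\xh=\eb_1$ for $\bb=\eb_1$, and the componentwise backward error is $1$.

Our main result (Theorem~\ref{thm:main}) is that eqn.~(\ref{eq:goal}) can be guaranteed for \emph{all} invertible matrices, under row and column replacements. For a polynomial number of requests, inverse polynomial $\epsilon$ and any fixed $\delta>0$, the cost per update or solve is
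\begin{equation*}
O(n^{2+\delta})\ \text{ amortized operations on floating-point numbers with }\mathrm{polylog}(n)\text{-bit mantissas.}
\end{equation*}
Neither the cost nor the precision depends on a condition number or on the range of the entries. In the setting of~\cite{ma}, the computed solution satisfies
\begin{equation*}
\big(\Ab+\Delta\Ab+(\Ub+\Delta\Ub)(\Vb+\Delta\Vb)^T\big)\xh=\bb
\end{equation*}
with componentwise small perturbations of $\Ab$, $\Ub$ and $\Vb$. This holds whatever the capacitance matrix is, and whatever terms were added and removed before (Corollary~\ref{cor:smw}). A similar statement holds for weighted least squares under arbitrarily large changes of the weights (Corollary~\ref{cor:ls}).

The proof has three parts. First, after a small random relative perturbation of the entries, the magnitudes of a solution vector give a diagonal scaling in which the matrix is well conditioned. Second, a suitable representation of the inverse that is accurate \emph{in norm} in one such scaling yields solutions that are accurate \emph{entry by entry} (Theorem~\ref{thm:forward}). The main obstacle is that a single update can change all the scale factors by arbitrary amounts. The scaled matrix then changes by a term of full rank, and the stored inverse no longer approximates the new one. The third part (Theorem~\ref{thm:transfer}) overcomes this. If two matrices differ by rank $t$ and the indices are sorted by the ratio of their scalings, then the new matrix is nearly block triangular up to rank $O(t)$. Its diagonal blocks can be handled using the old inverse.

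The result is theoretical. The polylogarithmic factors are large, and we report no experiments. Section~\ref{sec:background} fixes notation and discusses prior work, Section~\ref{sec:bounds} contains the bounds and their proofs, and Section~\ref{sec:future} lists open questions.

\section{Background}\label{sec:background}

\subsection{Notation}
Matrices and vectors are set in bold. Absolute values, minima and inequalities are entrywise, and a scalar combined with a vector stands for a constant vector. We write $\|\cdot\|$ for the two-norm, $\sigma_r$ for the $r$-th largest singular value, and $\log$ for $\log_2$. We use floating-point arithmetic with unit roundoff $u$, without overflow or underflow, in which exponents can be read and set. A square matrix is \emph{structurally nonsingular} if some permutation of its columns gives a zero-free diagonal. Every invertible matrix has this property.

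Throughout, $m\ge n\ge2$ and $0<\epsilon\le1/2$. We put
\begin{equation*}
K=(m/\epsilon)^{c_0},\qquad N=nK,\qquad\lambda=\lceil\log 2n\rceil,
\end{equation*}
where $c_0$ is a sufficiently large constant. The exponents in $N^{O(1)}$ are absolute constants.

For an invertible $\Ab\in\mathbb{R}^{n\times n}$ we write $\Gb=\Ab^{-1}$. The rows and columns of $\Ab$ are regarded as $2n$ distinct indices, which form a set $\mathcal I$. An entry $\Mb_{ab}$ has \emph{output} index $a$ and \emph{input} index $b$. For $X\subseteq\mathcal I$, the matrix $\Mb[X]$ keeps the entries with both indices in $X$ and is zero elsewhere. A \emph{mask} is a diagonal $0/1$ matrix that selects a subset of $\mathcal I$.

A vector $\hb\ge0$ on $\mathcal I$ is an \emph{$L$-balance} for $\Ab$ if
\begin{equation}\label{eq:balance}
|\Mb_{ab}|\,h_b\le L\,h_a\qquad\text{for all entries of }\Mb\in\{\Ab,\Gb\}.
\end{equation}
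A \emph{balance} is a $K$-balance, and a \emph{scaling} is a balance whose entries are powers of two (in particular, positive). For a scaling $\hb$, passing to \emph{$\hb$-coordinates} replaces $\Mb_{ab}$ by $\Mb_{ab}h_b/h_a$ and $y_a$ by $y_a/h_a$. In these coordinates the entries of $\Ab$ and $\Gb$ are at most $K$ in magnitude, so their norms are at most $N$. The \emph{profile} of $\xb\in\mathbb{R}^n$ is the vector on $\mathcal I$ equal to $|\xb|$ on the columns and to $|\Ab||\xb|$ on the rows.

We write $\Mb\equiv_r\Mb'$ \emph{with error $e$} if $\sigma_{r+1}(\Mb-\Mb')\le e$. Ranks and errors add along a chain of such relations. Multiplying both sides by a matrix multiplies the error by at most its norm. A \emph{routine for $\Mb$ with error $e$} takes any $\yb$ and returns $\Mb\yb$ or $\Mb^T\yb$, as requested, to within $e\|\yb\|$.

\subsection{Prior Work}
Yip~\cite{yip} studied the conditioning of the capacitance matrix. Ghadiri, Peng and Vempala~\cite{gpv} proved that normwise backward errors accumulate additively under repeated SMW updates. A precision proportional to $\log(\kappa/\epsilon)$ then suffices, where $\kappa$ bounds the norms of all the matrices and their inverses. Anand \textit{et al.}~\cite{anand} extended this to dynamic matrix formulas, and~\cite{ma} sharpened the one-step bounds. Hashemi and Nakatsukasa analyze the rank-one formula with iterative refinement~\cite{hn1} and propose a modification with improved stability~\cite{hn2}.

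Updating an orthogonal factorization~\cite{ggms} is stable in norm, relative to the largest matrix encountered. Cholesky downdating can be ill conditioned~\cite{stewart}. For weighted least squares, row-wise error bounds are known when a pivoted factorization is computed from scratch~\cite{cox}. Deducing eqn.~(\ref{eq:goal}) from a normwise bound requires resolving the smallest entry of $|\Ab||\xb|$. This takes $\Omega(n)$ bits already for a bidiagonal matrix with entries $1$ and $1/2$, and more as the range of the entries grows.

Componentwise backward error goes back to Oettli and Prager~\cite{op}. Skeel showed that Gaussian elimination attains it after a scaling that depends on the unknown solution~\cite{skeel1}. He also showed that iterative refinement attains it if the matrix is not too ill conditioned and the entries of $|\Ab||\xb|$ do not vary too much~\cite{skeel2}; see~\cite[Ch.~12]{higham}. Exact solvers~\cite{storjohann} have a cost that grows in proportion to the exponent range. Ghadiri, Nguyen and Yang~\cite{gny} compute entrywise accurate inverses of fixed diagonally dominant matrices with nonpositive off-diagonal entries. We know of no earlier method that guarantees eqn.~(\ref{eq:goal}) for all floating-point inputs at a comparable cost and precision, even for a single system.

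We borrow several ideas. Balances are a form of Bauer's optimal scalings~\cite{bauer}, and profiles are Skeel's scaling. Recovering a solution from its largest entries to its smallest is the threshold decay idea of~\cite{gny}. Deriving off-diagonal decay from boundedness after an exponential rescaling is due to Combes and Thomas~\cite{ct}. Our trees are related to hierarchical matrices and their randomized compression~\cite{hackbusch,martinsson}, although our off-diagonal blocks may have full rank on one side. The rebuilding schedule follows Bentley and Saxe~\cite{bs}.

\subsection{Two lemmas adapted from prior work}
The first lemma is a variant of the smoothed analysis of componentwise condition numbers by Cheung and Cucker~\cite{cc}.

\begin{lemma}\label{lem:smooth}
Let $\Ab$ be structurally nonsingular. Let $\At_{ij}=\Ab_{ij}(1+\xi_{ij})$, where the $\xi_{ij}$ are independent and uniform on the multiples of $2^{-\lceil\log K\rceil}$ in $[-\epsilon/8,\epsilon/8]$. Let $\bb$ be independent of the $\xi_{ij}$. With probability $1-O(n^4/(\epsilon K))$, the matrix $\At$ is invertible and the profile of $\At^{-1}\bb$ is a $(K/16)$-balance for $\At$.
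\end{lemma}

The second is the randomized range finder~\cite{hmt}, with inexact products. We refer to an application of it as a \emph{sketch}.

\begin{lemma}\label{lem:sketch}
Let $\Mb$ have at most $\nu\le n$ rows and columns. Suppose that $\sigma_{r+1}(\Mb)\le e$ and that we have a routine for $\Mb$ with error $e$. Using $O(r)$ calls and $O(r\nu^2)$ further operations, we can compute a matrix $\Zb$ with at most $r$ orthonormal columns and an explicit matrix $\widehat\Mb$ of rank at most $r$ such that, with probability at least $1-N^{-10}$,
\begin{equation*}
\|\Mb-\Zb\Zb^T\Mb\|\le N^{O(1)}e\qquad\text{and}\qquad\|\Mb-\widehat\Mb\|\le N^{O(1)}e.
\end{equation*}
Rounding adds $N^{O(1)}u\|\Mb\|$ to these bounds and perturbs $\Zb$ and $\widehat\Mb$ by a relative amount $N^{O(1)}u$ in norm.
\end{lemma}

Both lemmas are proved in the appendices.

\section{Our Bounds}\label{sec:bounds}

We first describe how the inverse is stored. We then bound the forward error of one solve and the cost of changing the matrix, and finally combine the two.

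\subsection{Inverse Trees}
An \emph{inverse tree} for $\Ab$ is a rooted tree in which each internal node $v$ has two children $v_1,v_2$ and a mask $\Pb_v$. Each node has a \emph{domain} $X_v\subseteq\mathcal I$, and the root has domain $\mathcal I$. The domains of the children may overlap and need not lie inside $X_v$. Descendants of a node with empty domain are always discarded. With $\Pb=\Pb_v$ and $\Qb=\Ib-\Pb$, put
\begin{equation*}
\Phi_v(\Mb_1,\Mb_2)=\Pb\Mb_1+\Qb\Mb_2(\Ib-\Ab\Pb\Mb_1).
\end{equation*}
This is one step of block substitution. The \emph{correction} of $v$ is whatever that step misses:
\begin{equation}\label{eq:correction}
\Cb_v=\Gb[X_v]-\Phi_v\big(\Gb[X_{v_1}],\Gb[X_{v_2}]\big)[X_v],\qquad\text{and }\Cb_v=\Gb[X_v]\text{ at a leaf.}
\end{equation}
These definitions commute with changes of coordinates. The tree has \emph{accuracy} $\eta$ in $\hb$-coordinates if we store matrices $\widehat\Cb_v$ with $\|\widehat\Cb_v-\Cb_v\|\le\eta$ in those coordinates. Its \emph{size} is $s=\sum_v|X_v|\ge2n$. We write $s_v$ for the size of the subtree at $v$.

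\begin{lemma}\label{lem:tree}
Consider a tree of depth $d$, in the coordinates of a scaling for $\Ab$.

(a) If the accuracy is $\eta\ge u$, then each $\Gb[X_v]$ has a routine with error $N^{O(d+1)}\eta$ and cost $O(ns_v)$.

(b) Conversely, suppose that for every $v$ we have a routine for $\Gb[X_v]$ and an explicit guess $\Cb'_v\equiv_r\Cb_v$, both with error $e$. Then one sketch per node gives the tree with accuracy $N^{O(1)}e$. Each routine is called $O(r)$ times, and $O(rns)$ further operations are used.
\end{lemma}
\begin{proof}
Applying $\Phi_v(\Mb_1,\Mb_2)$ or its transpose takes one call for each $\Mb_i$ and one product with a block of $\Ab$. If the $\Mb_i$ have norm $N^{O(1)}$, errors grow by a factor $N^{O(1)}$. Since $\|\Gb[X]\|\le N$ for every $X$, part (a) follows by induction. For part (b), eqn.~(\ref{eq:correction}) gives a routine for $\Cb_v-\Cb'_v$, to which we apply Lemma~\ref{lem:sketch}.
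\end{proof}

\subsection{Forward Error Bound}

\subsubsection{Assumptions}\label{sec:fassume}
We are given $\Ab$, a scaling $\hb$, and an inverse tree of size $s$ and depth at most $d$, where $d\ge1$. The tree has accuracy $2^{-p}$ in $\hb$-coordinates. We are also given $\bb$, and we assume that the profile $\gb$ of $\xb=\Gb\bb$ is a balance. The algorithm does not know $\gb$.

\subsubsection{The bound}
\begin{theorem}\label{thm:forward}
There is an absolute constant $c$ with the following property. Under the assumptions of Section~\ref{sec:fassume}, if $p\ge cd^2\log N$ and $u\le2^{-p}$, then $O(nsd^2\log N)$ operations compute $\xh$ with
\begin{equation*}
|\xh-\xb|\le|\xb|/N.
\end{equation*}
\end{theorem}
Note that the stored data are accurate only in norm, while the entries of $\xb$ may differ in size by arbitrary factors.

\subsubsection{Proof of Theorem~\ref{thm:forward}}
We work in $\hb$-coordinates. For $\Mb\in\{\Ab,\Gb\}$ we have $|\Mb|\mathbf 1\le N\mathbf 1$ and $|\Mb|\gb\le N\gb$. Put
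\begin{equation*}
\Gamma=(6N^2)^{d+2},\qquad\Gamma_j=\Gamma^{2j+4}.
\end{equation*}
The method is iterative refinement, arranged so that a step with residual of size $\theta$ pays only for the indices where $\gb$ is comparable to $\theta$.

\paragraph{Cleaning a vector.}
Fix $\theta>0$, and suppose that we know an estimate $\widehat\gb$ with
\begin{equation}\label{eq:ghat}
\gb/2-N^2\theta\le\widehat\gb\le2\gb.
\end{equation}
Let $\mub=\min(\theta,\gb)$ and $\omb=\theta+\gb$. Multiplication by $|\Ab|$ or $|\Gb|$ enlarges each of these by a factor at most $N$. Define $\clean_j(\widehat\yb)$ by keeping entry $a$ if $|\widehat y_a|\ge\theta/\Gamma_j$ and $\widehat g_a\le\Gamma_j\theta$, and setting it to zero otherwise. We claim that if $1\le L\le\Gamma$, $|\yb|\le L\mub$ and $|\widehat\yb-\yb|\le\omb/(5\Gamma_j)$, then
\begin{equation}\label{eq:clean}
|\clean_j(\widehat\yb)|\le2L\mub,\qquad|\clean_j(\widehat\yb)-\yb|\le2\Gamma\omb/\Gamma_j.
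\end{equation}
A kept entry has $g_a\le4\Gamma_j\theta$ by eqn.~(\ref{eq:ghat}), so $|\widehat y_a|\le(L+1)\theta$. It also satisfies $|\widehat y_a|\le(L+1/5)g_a+|\widehat y_a|/5$, so $|\widehat y_a|\le2Lg_a$. An entry that fails the first test has $|y_a|\le2\omega_a/\Gamma_j$. An entry that fails the second has $g_a\ge\Gamma_j\theta/2$, so $|y_a|\le L\theta\le2\Gamma g_a/\Gamma_j$. This proves eqn.~(\ref{eq:clean}).

Call $a$ \emph{active} if $\theta/(2\Gamma\Gamma_d)\le g_a\le4\Gamma_d\theta$. The argument also shows that, for $j\le d$, every kept entry is active.

\paragraph{Sparse evaluation of the tree.}
For a node $v$ of depth $j$ and a vector $\yb$ supported in $X_v$, define
\begin{align*}
\zb_1&=\Pb_v\Eval(v_1,\yb|_{X_{v_1}}),&\yb_2&=\clean_{j+1}\big((\yb-\Ab\zb_1)|_{X_{v_2}}\big),\\
\zb_2&=(\Ib-\Pb_v)\Eval(v_2,\yb_2),&\Eval(v,\yb)&=\clean_j\big((\zb_1+\zb_2)|_{X_v}+\widehat\Cb_v\yb\big),
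\end{align*}
with $\zb_1=\zb_2=0$ at a leaf. We claim that if $|\yb|\le L\mub$ and $1\le L\le6(6N^2)^j$, then
\begin{equation}\label{eq:eval}
|\Eval(v,\yb)|\le2NL\mub,\qquad|\Eval(v,\yb)-\Gb[X_v]\yb|\le2\Gamma\omb/\Gamma_j.
\end{equation}
We use induction from the leaves. We have $|\zb_1|\le2NL\mub$, hence $|\yb_2|\le6N^2L\mub$, so the induction hypothesis also covers the second call. Measure errors in units of $2\Gamma\omb/\Gamma_{j+1}$. The errors of $\zb_1$, $\yb_2$ and $\zb_2$ are then at most $1$, $N+1$ and $N(N+1)+1$. The error in $\widehat\Cb_v$ and rounding contribute $N^{O(1)}\Gamma2^{-p}\theta$, which is less than one unit when $c$ is large. The total is at most $4N^2\Gamma\omb/\Gamma_{j+1}\le\omb/(5\Gamma_j)$. Since $|\Gb[X_v]\yb|\le NL\mub$, eqn.~(\ref{eq:clean}) gives eqn.~(\ref{eq:eval}).

In particular, if $|\yb|\le3\mub$, then $\zb=\Eval(\mathrm{root},\clean_0(\yb))$ satisfies
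\begin{equation}\label{eq:root}
|\zb-\Gb\yb|\le2(N+1)\Gamma\omb/\Gamma_0\le\omb/\Gamma^2.
\end{equation}
Matrices are applied only to cleaned vectors. The cost is therefore $O(s+n\sum_v\alpha_v)$, where $\alpha_v$ is the number of active indices in $X_v$.

\paragraph{The iteration.}
Start with $\xh=0$ and with all rows \emph{open}. Keep running copies $\widehat\rb$ of the residual $\rb=\bb-\Ab\xh$ and $\widehat\gb$ of the profile of $\xh$. Repeat the following.
\begin{enumerate}
\item Let $\yb$ equal $\widehat\rb$ on the open rows and zero elsewhere. Put $\theta=\|\yb\|_\infty$, and stop if $\theta=0$.
\item Add $\Eval(\mathrm{root},\clean_0(\yb))$ to $\xh$. Set to zero all entries of $\xh$ of magnitude below $\theta/\Gamma$.
\item Update $\widehat\rb$ and $\widehat\gb$. Close every row $i$ with $\widehat g_i\ge\Gamma\theta$.
\end{enumerate}
We show by induction that $|\xh|\le\frac32|\xb|$, that $|r_i|\le g_i/\Gamma$ on closed rows, that $\theta$ at least halves in each iteration, and that there are $O(n\log\Gamma)$ iterations. Granting these, entry $i$ of each running copy is changed $O(n^2\log\Gamma)$ times by terms of size $O(g_i)$. Its total rounding error is thus at most $g_i/\Gamma^3$.

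At the start of an iteration, $|\bb|\le\gb$ gives $|\yb|\le3\mub$. Also $|\rb-\yb|\le\gb/\Gamma$, so
\begin{equation}\label{eq:fw}
|\xb-\xh-\Gb\yb|\le(N/\Gamma)|\xb|.
\end{equation}
As $|\Gb\yb|\le N\theta$, eqn.~(\ref{eq:ghat}) holds. By eqns.~(\ref{eq:root}) and~(\ref{eq:fw}), the sum formed in step~2 is within $|\xb|/10+\theta/\Gamma^2$ of $\xb$. An entry that survives has magnitude at least $\theta/\Gamma$, and hence at most $\frac32|x_a|$. Moreover, the change in $\xh$ is within $2\theta/\Gamma+2|\xb|/\Gamma^2$ of $\Gb\yb$. The new residual $\rb'$ therefore satisfies
\begin{equation}\label{eq:res}
|\rb'-(\rb-\yb)|\le2N\theta/\Gamma+2\gb/\Gamma^2.
\end{equation}
The new $\widehat\gb$ again obeys eqn.~(\ref{eq:ghat}). Thus a row that stays open has $g_i\le4\Gamma\theta$, and eqn.~(\ref{eq:res}) bounds its new computed residual by $\theta/2$.

A row that attains $\theta$ has $\theta\le3g_i$, and it is closed as soon as $\theta<g_i/(4\Gamma)$. So each row attains $\theta$ only $O(\log\Gamma)$ times, which bounds the number of iterations. From the iteration in which row $i$ is closed onward, we have $\theta\le2g_i/\Gamma$. By eqn.~(\ref{eq:res}), each such iteration contributes $O(Ng_i/\Gamma^2)$ to its residual, and the total is below $g_i/\Gamma$. This completes the induction.

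At termination $\yb=0$, and eqn.~(\ref{eq:fw}) gives the error bound. Since $\theta$ halves, each index is active in $O(\log\Gamma_d)=O(d^2\log N)$ iterations. Only active entries of $\xh$ change, and each change costs $O(n)$ in step~3. Summing over the iterations gives the operation count. \qed

\subsection{Update Cost Bound}

\subsubsection{Assumptions}\label{sec:tassume}
We are given invertible matrices $\Ab_0$ and $\Ab$ with $\operatorname{rank}(\Ab-\Ab_0)\le t$, where $t\ge1$, and respective scalings $\hb_0$ and $\hb$. No relation between the two scalings is assumed. We are also given an inverse tree for $\Ab_0$ of depth $d$ and size $s$, with accuracy $2^{-p'}$ in $\hb_0$-coordinates. We write $\Gb_0=\Ab_0^{-1}$.

\subsubsection{The bound}
\begin{theorem}\label{thm:transfer}
There is an absolute constant $c$ with the following property. Under the assumptions of Section~\ref{sec:tassume}, suppose that
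\begin{equation*}
p'\ge c(d+\lambda)(p+\lambda\log N)\qquad\text{and}\qquad u\le2^{-p'}.
\end{equation*}
Then $tns(d+\lambda)^{O(1)}$ operations compute an inverse tree for $\Ab$ of depth at most $d+\lambda$ and size at most $3s+6n\lambda$. The computation uses $s(d+\lambda)^{O(1)}$ sketches. If they all succeed, the tree has accuracy $2^{-p}$ in $\hb$-coordinates.
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:transfer}}
Unless stated otherwise, we work in $\hb$-coordinates. Put
\begin{equation*}
\varphi_a=\log\big((\hb_0)_a/h_a\big),\qquad w=\lceil2p+c_1\lambda\log N\rceil,\qquad W=(d+5\lambda)w,
\end{equation*}
where $c_1$ is a large absolute constant. Every matrix formed below has norm $2^{O(W)}$, and every linear system solved has condition number $2^{O(w)}$. For large $c$, rounding errors are therefore smaller than the other error terms, and we absorb them there.

\paragraph{Corners.}
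Converting from $\hb_0$-coordinates to $\hb$-coordinates multiplies entry $(a,b)$ by $2^{\varphi_a-\varphi_b}$. The entries of $\Ab_0$ and $\Gb_0$ are thus at most $K2^{\varphi_a-\varphi_b}$ in magnitude. Call a block of $\Ab$ or $\Gb$ a \emph{corner with gap $\gamma$} if $\varphi_a\le\varphi_b-\gamma$ for all its output indices $a$ and input indices $b$. Both $\Ab-\Ab_0$ and $\Gb-\Gb_0=\Gb(\Ab_0-\Ab)\Gb_0$ have rank at most $t$. Hence
\begin{equation}\label{eq:corner}
\text{every corner with gap $\gamma$ is }\equiv_t0\text{ with error }N2^{-\gamma}.
\end{equation}
By symmetry, the same holds for $\Ab_0$ and $\Gb_0$ in $\hb_0$-coordinates, with $-\varphi$ in place of $\varphi$.

\paragraph{Bands.}
Divide the integers into cells of $W$ consecutive values, and keep the at most $2n$ cells that contain a value of $\varphi$. Build a balanced binary tree on these cells, in increasing order. Its depth is at most $\lambda$. We call its nodes \emph{bands}, and identify a band $\beta$ with the smallest interval containing its cells. Let $\beta^{(j)}$ be the set of indices $a$ with $\varphi_a$ within distance $jw$ of $\beta$. For $j\le d+5\lambda$, an index lies in at most three of these sets among the bands of a given depth, and in at most three among the leaves. An internal band with children $\beta_1<\beta_2$ is given the mask $\Pb_\beta$ of $\{a:\varphi_a\le\max\beta_1\}$.

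\begin{lemma}\label{lem:local}
(a) Let $X$ and $X^+$ be the sets where $\varphi$ lies in $[\ell_1,\ell_2]$ and in $[\ell_1-\gamma,\ell_2+\gamma]$. Let $\Db_1,\Db_2$ be masks. Then, with error $N^{O(1)}2^{-\gamma/2}$,
\begin{equation*}
(\Gb\Db_2\Ab\Db_1\Gb)[X]\equiv_{O(t)}\big(\Gb\,\Db_2[X^+]\,\Ab\,\Db_1[X^+]\,\Gb\big)[X].
\end{equation*}
Consequently, if the domain of a tree node $v$ is intersected with $X$, and those of its children with $X^+$, then its new correction is $\equiv_{O(t)}\Cb_v[X]$ with this error. The same holds for $\Ab_0$ in $\hb_0$-coordinates.

(b) For an internal band $\beta$ and $j\ge0$, with error $N^{O(1)}2^{-w/2}$,
\begin{equation*}
\Gb[\beta^{(j)}]\equiv_{O(t)}\Phi_\beta\big(\Gb[\beta_1^{(j+1)}],\Gb[\beta_2^{(j+1)}]\big)[\beta^{(j)}].
\end{equation*}
\end{lemma}
\begin{proof}
(a) Cut the line at $\ell_1-\gamma$, $\ell_1-\gamma/2$, $\ell_2+\gamma/2$ and $\ell_2+\gamma$. Split the triple product into $25$ terms according to the ranges of its two inner indices. The difference of the two sides consists of the terms with an inner index outside $X^+$. Follow such a term from input to output. Either it descends from $X$ to below $\ell_1-\gamma$ within two factors, or it descends from above $\ell_2+\gamma$ to $X$ within two factors. In both cases one factor is a corner with gap $\gamma/2$, and eqn.~(\ref{eq:corner}) applies. The statement about corrections follows because the triple product is the only term of eqn.~(\ref{eq:correction}) with inner indices.

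(b) Write $\Pb=\Pb_\beta$ and $\Qb=\Ib-\Pb$. Let $\Pb_1$ and $\Pb_2$ be the masks of $\{\varphi\le\max\beta_1+(j+1)w\}$ and $\{\varphi\ge\min\beta_2-(j+1)w\}$. No value of $\varphi$ lies between $\beta_1$ and $\beta_2$. Hence $(\Ib-\Pb_2)\Ab\Qb$ and $\Pb\Gb(\Ib-\Pb_1)$ are corners with gap $w$, and
\begin{equation*}
\Qb\Gb=\Qb\Gb\Ab\Qb\Gb\equiv_t\Qb\Gb\Pb_2\Ab\Qb\Gb=\Qb\Gb\Pb_2(\Ib-\Ab\Pb\Gb),\qquad\Pb\Gb\equiv_t\Pb\Gb\Pb_1.
\end{equation*}
It follows that $\Gb\equiv_{O(t)}\Phi_\beta(\Gb\Pb_1,\Gb\Pb_2)$. Restrict this to $X=\beta^{(j)}$ and apply (a) with $X^+=\beta^{(j+1)}$.
\end{proof}

Part (b) assembles an inverse from two halves, up to low rank. Applied recursively, it would double the rank of the discrepancy at each level. The next lemma resets that rank to $8t$, using only the entries of $\Ab$ near the band.

\begin{lemma}\label{lem:reset}
Let $e\ge2^{-w/2}$. Suppose that $\|\Mb\|\le N^{O(1)}$, that $\Mb\equiv_r\Gb[\beta^{(j+3)}]$ with error $e$, and that we have a routine for $\Mb$ with error $e$. With two sketches, $O(r+t)$ calls and $O((r+t)|\beta^{(j+4)}|^2)$ further operations, we can compute an explicit matrix $\Lb$ such that
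\begin{equation*}
\Mb[\beta^{(j)}]+\Lb\equiv_{8t}\Gb[\beta^{(j)}]\qquad\text{with error }N^{O(1)}e.
\end{equation*}
If $\beta$ is the root, this holds with rank $0$ in place of $8t$.
\end{lemma}
\begin{proof}
Let $\win{i,k}$ be the mask of the indices with $\min\beta-(j+i)w\le\varphi\le\max\beta+(j+k)w$. With error $2N^22^{-w}$, we have
\begin{align}
\win{1,2}\Gb\win{2,3}\Ab\win{1,4}&\equiv_{2t}\win{1,2},&
\win{2,3}\Ab\win{1,4}\Gb\win{0,0}&\equiv_{2t}\win{0,0},\label{eq:w1}\\
\win{2,1}\Ab\win{1,2}\Gb\win{0,0}&\equiv_{2t}\win{0,0},&
\win{0,0}\Gb\win{2,1}\Ab\win{1,2}&\equiv_{2t}\win{0,0}.\label{eq:w2}
\end{align}
Indeed, each relation would be an equality without its middle mask. The upper end of that mask is $w$ above the upper end of the left mask, and its lower end is $w$ below the lower end of the right mask. So the inner indices omitted above make the left factor a corner, and those omitted below make the right factor a corner.

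The remaining relations hold with error $N^{O(1)}e$. Let $\Eb=\Gb[\beta^{(j+3)}]-\Mb\equiv_r0$. By the first relation in eqn.~(\ref{eq:w1}),
\begin{equation*}
\Sb:=\win{1,2}\big(\Ib-\Mb\win{2,3}\Ab\big)\win{1,4}\equiv_{2t}\win{1,2}\Eb\win{2,3}\Ab\win{1,4}\equiv_r0.
\end{equation*}
We have a routine for $\Sb$. A sketch gives $\Zb=\win{1,2}\Zb$ with $\|\Sb-\Zb\Zb^T\Sb\|\le N^{O(1)}e$. By the second relation in eqn.~(\ref{eq:w1}),
\begin{equation*}
\win{1,2}\Eb\win{0,0}\equiv_{4t}\Sb\Gb\win{0,0}\equiv_0\Zb\Cb_*,\qquad\Cb_*=\Zb^T\Sb\Gb\win{0,0},\qquad\|\Cb_*\|\le N^{O(1)}.
\end{equation*}
We do not know $\Cb_*$, and we replace it by the solution of a small least squares problem. Put $\Bb=\win{2,1}\Ab\win{1,2}$ and $\Yb=\Bb\Zb$. By the first relation in eqn.~(\ref{eq:w2}),
\begin{equation*}
\Hb:=\win{0,0}-\Bb\Mb\win{0,0}\equiv_{2t}\Bb\Eb\win{0,0}\equiv_{4t}\Yb\Cb_*.
\end{equation*}
In particular $\Hb\equiv_{r+2t}0$, so a second sketch gives an explicit approximation $\widehat\Hb$. With $\tau=2^{-w/2}$, compute
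\begin{equation*}
\Cb=(\tau^2\Ib+\Yb^T\Yb)^{-1}\Yb^T\widehat\Hb,\qquad\text{and set}\qquad\Mb'=\win{1,2}\Mb\win{0,0}+\Zb\Cb.
\end{equation*}
Then $\widehat\Hb-\Yb\Cb=\boldsymbol\Pi\widehat\Hb$, where $\boldsymbol\Pi=\tau^2(\tau^2\Ib+\Yb\Yb^T)^{-1}$ satisfies $\|\boldsymbol\Pi\|\le1$ and $\|\boldsymbol\Pi\Yb\|\le\tau$. Hence $\boldsymbol\Pi\widehat\Hb\equiv_{6t}\boldsymbol\Pi\Yb\Cb_*\equiv_00$, which gives $\Bb\Mb'\equiv_{6t}\win{0,0}$.

Finally, multiply the second relation in eqn.~(\ref{eq:w2}) on the right by $\Mb'$. Since $\|\Mb'\|\le N^{O(1)}/\tau$, its error becomes $N^{O(1)}2^{-w}/\tau\le N^{O(1)}e$. We get
\begin{equation*}
\win{0,0}\Mb'\equiv_{2t}\win{0,0}\Gb\Bb\Mb'\equiv_{6t}\win{0,0}\Gb\win{0,0},
\end{equation*}
so we can take $\Lb=\win{0,0}\Zb\Cb$. At the root all masks are identities. Then eqns.~(\ref{eq:w1}) and~(\ref{eq:w2}) are equalities, and every multiple of $t$ above may be replaced by $0$.
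\end{proof}

We now construct the new tree in four steps.

\paragraph{Step 1: restricting the old inverse to the bands.}
This step takes place in $\hb_0$-coordinates. Let $w'=c_2W$, where $c_2$ is a large absolute constant. For a band $\beta$, let $\mathcal T_\beta$ be a copy of the old tree in which each domain of depth $i$ is intersected with the indices where $\varphi$ is within $W+iw'$ of $\beta$. Lemma~\ref{lem:tree} applies to these trees, as its proof does not use the domain of the root. For the root band, $\mathcal T_\beta$ is the old tree itself.

We compute the corrections of the trees $\mathcal T_\beta$ for $\Ab_0$ from the root band downward, by Lemma~\ref{lem:tree}(b). Each domain for a child band lies in the corresponding domain for its parent, so the parent's tree supplies the routines. By Lemma~\ref{lem:local}(a), restrictions of the old corrections supply the guesses. Each of the at most $\lambda$ generations multiplies errors by $N^{O(d+1)}$. Since $(d+1)\lambda\log N=O(W)$, the final routines have error
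\begin{equation*}
N^{O((d+1)\lambda)}\big(2^{-p'}+2^{-w'/2}\big)\le2^{-4W}
\end{equation*}
when $c_2$ and $c$ are large. The trees at a given band depth have total size $O((d+1)s)$, as do the trees at the leaves. Thus the step costs $tns(d+\lambda)^{O(1)}$.

Now let $\beta$ be a leaf and $j\le d+5\lambda$. On $\beta^{(j)}$ the function $\varphi$ varies by at most $3W$. For every node $v$ of $\mathcal T_\beta$ we therefore obtain a routine for $\Gb_0[X_v\cap\beta^{(j)}]$ with error $2^{-W}$ in $\hb$-coordinates. From here on we use $\hb$-coordinates again.

\paragraph{Step 2: the new inverse on each band, up to low rank.}
Let $j_i=d+\lambda+4i$. Going up from the leaves, we construct for each band $\beta$ of depth $i$ a routine for a matrix $\Mb_\beta$ with
\begin{equation}\label{eq:Mbeta}
\Mb_\beta\equiv_{16t}\Gb[\beta^{(j_i)}],\qquad\|\Mb_\beta\|\le N^{O(1)}.
\end{equation}
First we obtain $\Mb'\equiv_{8t}\Gb[\beta^{(j_i)}]$. At a leaf, take $\Mb'=\Gb_0[\beta^{(j_i)}]$. At an internal band, eqn.~(\ref{eq:Mbeta}) for the children and Lemma~\ref{lem:local}(b) give
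\begin{equation*}
\Phi_\beta(\Mb_{\beta_1},\Mb_{\beta_2})[\beta^{(j_i+3)}]\equiv_{O(t)}\Gb[\beta^{(j_i+3)}],
\end{equation*}
and Lemma~\ref{lem:reset} produces $\Mb'$.

The norm of $\Mb'$ may be large, but $\sigma_{8t+1}(\Mb')\le2N$. Apply Lemma~\ref{lem:sketch} with $r=8t$ and $e=2N$, and set $\Mb_\beta=\Mb'-\widehat{\Mb'}$. This gives eqn.~(\ref{eq:Mbeta}), with a rank and an exponent that do not depend on the depth. The errors in the relations and routines start at $N^{O(1)}2^{-w/2}$ and grow by a factor $N^{O(1)}$ per level. The routine for $\Mb_\beta$ makes one call to each child, or one call to Step~1 at a leaf. Apart from this, it applies a block of $\Ab$ and one explicit matrix.

\paragraph{Step 3: removing the low-rank discrepancies.}
Going down from the root, we compute explicit matrices $\Lb_\beta$ such that $\Mb_\beta[\beta^{(j_0)}]+\Lb_\beta$ approximates $\Gb[\beta^{(j_0)}]$ in norm. At the root, use the last statement of Lemma~\ref{lem:reset}. For any other band, $\beta^{(j_0)}$ lies in the corresponding set of its parent. The parent thus provides a routine for $\Gb[\beta^{(j_0)}]$, and we sketch $\Gb[\beta^{(j_0)}]-\Mb_\beta[\beta^{(j_0)}]\equiv_{16t}0$. Errors again grow by a factor $N^{O(1)}$ per level.

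At a leaf, $\Mb_\beta$ differs from a block of $\Gb_0$ by an explicit matrix. So for each leaf we also have an explicit approximation of $(\Gb-\Gb_0)[\beta^{(j_0)}]$.

\paragraph{Step 4: the new tree.}
Take the tree of bands, and give an internal band of depth $i$ the domain $\beta^{(i)}$ and the mask $\Pb_\beta$. Replace each leaf $\beta$ by a copy of the old tree. In this copy, an old node $v$ that lands at depth $i$ of the new tree has domain $X_v\cap\beta^{(i)}$. The depth is at most $d+\lambda=j_0$, and the size is at most $6n\lambda+3s$.

We compute the corrections by Lemma~\ref{lem:tree}(b). For an internal band, Step~3 gives the routine, and the guess is zero by Lemma~\ref{lem:local}(b). For a copied node, the routine is that of Step~1 plus a block of the explicit approximation of $\Gb-\Gb_0$. The guess is the stored old correction, restricted to the new domain and converted to $\hb$-coordinates. To justify it, note that replacing $\Ab_0,\Gb_0$ by $\Ab,\Gb$ in eqn.~(\ref{eq:correction}) changes a correction by a matrix of rank $O(t)$, with no error. Lemma~\ref{lem:local}(a) accounts for the smaller domains, and the stored error is at most $2^{3W-p'}$ after conversion.

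The final accuracy is $N^{O(\lambda)}2^{-w/2}$, which is at most $2^{-p}$ when $c_1$ is large. Calling every routine of Steps~2--4 once costs $ns(d+\lambda)^{O(1)}$ in total. Apart from the recursive calls already counted there, each is called $O(t)$ times. This proves the theorem. \qed

\subsection{Backward Error Bound}

\subsubsection{Assumptions}\label{sec:massume}
We are given an $n\times n$ floating-point matrix, followed by at most $m$ requests, one at a time. A request replaces a row, replaces a column, or asks for a solve with a given right-hand side. The matrix is structurally nonsingular at all times. The requests do not depend on the random bits of the algorithm.

\subsubsection{The bound}
\begin{theorem}\label{thm:main}
Fix an integer $k\ge1$. Under the assumptions of Section~\ref{sec:massume}, there is a randomized algorithm that uses mantissas of $O(\log^{k+2}n\cdot\log(m/\epsilon))$ bits and performs
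\begin{equation*}
O\big(m\,n^{2+1/k}\,\log^{O(1)}n\cdot\log(m/\epsilon)\big)
\end{equation*}
operations in total, including preprocessing. With probability at least $1-1/m$, every solve with right-hand side $\bb$ returns $\xh$ such that, for the current matrix $\Ab$,
\begin{equation*}
(\Ab+\Delta\Ab)\xh=\bb,\qquad|\Delta\Ab|\le\epsilon|\Ab|.
\end{equation*}
Moreover, $|\xh-\At^{-1}\bb|\le\epsilon|\At^{-1}\bb|$, where $\At$ is invertible, satisfies $|\At-\Ab|\le\epsilon|\Ab|$, and is the same for all solves between two consecutive updates.
\end{theorem}

Any $k>1/\delta$ gives the bound stated in the introduction. No fast matrix multiplication is used. Solving with $\bb=\eb_1,\dots,\eb_n$ also gives a static result: an entrywise accurate inverse of a single componentwise perturbation of $\Ab$, in nearly cubic time.

\begin{corollary}\label{cor:smw}
Let $\Ab$ be as in Theorem~\ref{thm:main}. Allow further requests that add or remove a pair of corresponding columns of $\Ub$ and $\Vb$, with at most $n$ pairs present at any time. Within the same bounds, every solve with $\Ab+\Ub\Vb^T$ returns $\xh$ such that
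\begin{equation*}
\big(\Ab+\Delta\Ab+(\Ub+\Delta\Ub)(\Vb+\Delta\Vb)^T\big)\xh=\bb,\quad
|\Delta\Ab|\le\epsilon|\Ab|,\quad|\Delta\Ub|\le\epsilon|\Ub|,\quad|\Delta\Vb|\le\epsilon|\Vb|.
\end{equation*}
\end{corollary}
\begin{proof}
Pad $\Ub$ and $\Vb$ with zero columns. Apply the theorem with $\epsilon/4$ to $\left(\begin{smallmatrix}\Ab&\Ub\\\Vb^T&-\Ib\end{smallmatrix}\right)$ and the right-hand side $(\bb,0)$. Each new request is one row replacement and one column replacement. The perturbed identity block is diagonal, so its inverse can be absorbed into $\Vb$ when the second block of unknowns is eliminated.
\end{proof}

\begin{corollary}\label{cor:ls}
Let $\Ab\in\mathbb{R}^{n\times\nu}$ have full column rank at all times, and let $\Wb$ be positive and diagonal. Allow requests that replace a row of $\Ab$ (possibly by zero), change a weight arbitrarily, or ask for the minimizer of $\|\Wb^{1/2}(\bb-\Ab\xb)\|$. Within the bounds of Theorem~\ref{thm:main}, every answer $\xh$ is an exact minimizer for the current data perturbed by
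\begin{equation*}
|\Delta\Ab|\le\epsilon|\Ab|,\qquad|\Delta\Wb|\le\epsilon\Wb,\qquad|\Delta\bb|\le\epsilon|\Ab||\xh|.
\end{equation*}
\end{corollary}
\begin{proof}
Apply the theorem with $\epsilon/4$ to $\left(\begin{smallmatrix}\Wb^{-1}&\Ab\\\Ab^T&0\end{smallmatrix}\right)$ and the right-hand side $(\bb,0)$. Replacing a row of $\Ab$ takes two requests, and we must check that the intermediate matrix is structurally nonsingular. It suffices to find $\nu$ row indices that give a basis both before and after. If the unchanged rows have rank $\nu$, choose among them. Otherwise take $\nu-1$ independent unchanged rows and the replaced row.

The output satisfies $(\Wb+\Delta\Wb)^{-1}\widehat\yb+(\Ab+\Delta_1)\xh=\bb$ and $(\Ab+\Delta_2)^T\widehat\yb=0$, with $|\Delta_i|\le\epsilon|\Ab|/4$. These are the optimality conditions for $\Delta\Ab=\Delta_2$ and $\Delta\bb=(\Delta_2-\Delta_1)\xh$.
\end{proof}

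\subsubsection{Proof of Theorem~\ref{thm:main}}
Find a perfect matching in the nonzero pattern of the initial matrix, in $O(n^3)$ time. Start from the corresponding permutation matrix, and reach the initial matrix by $n$ row replacements. All intermediate matrices are structurally nonsingular, and there are now at most $2m$ requests.

\paragraph{The perturbed matrix.}
When an entry arrives, round it to relative error $\epsilon/8$ and multiply it by a fresh factor $1+\xi$ as in Lemma~\ref{lem:smooth}. Keep this value until the entry is replaced. The resulting matrix $\At$ is stored exactly, and an update changes it by rank at most one. Write $\Gb=\At^{-1}$. We use Lemma~\ref{lem:smooth} at most twice per request. For large $c_0$, all these uses succeed with probability at least $1-1/(2m)$.

We maintain a scaling for $\At$, initially $\mathbf 1$, and a tree that satisfies the hypotheses of Theorem~\ref{thm:forward}. By Lemma~\ref{lem:smooth} and Theorem~\ref{thm:forward}, a solve returns $\xh=(\Ib+\Db)\At^{-1}\bb$, where $\Db$ is diagonal and $\|\Db\|\le1/N\le\epsilon/8$. Then $\At(\Ib+\Db)^{-1}\xh=\bb$, and both error bounds follow.

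\paragraph{Updating the scaling.}
Let $\At'$ be the next matrix and $\Gb'$ its inverse. One solve with the old matrix gives a vector $\zb'$ whose profile $\gb'$ for $\At'$ is a $(K/16)$-balance, as follows.
\begin{itemize}
\item If row $i$ is replaced, let $\zb'=\Gb\eb_i$. By the SMW formula it is a nonzero multiple of $\Gb'\eb_i$.
\item If column $j$ changes from $\ab$ to $\ab'$, let $\zb=\Gb\ab'$. Put $z'_j=1$ and $z'_l=-z_l$ for $l\ne j$. Then $\At'\zb'=z_j\ab$, so $\zb'$ is a nonzero multiple of $\Gb'\ab$.
\end{itemize}
In each of these systems the right-hand side is independent of the perturbations in the matrix, so Lemma~\ref{lem:smooth} applies. Theorem~\ref{thm:forward} computes $\zb'$ with small entrywise relative error. We thus know the support $\Sigma$ of $\gb'$ exactly. It contains the replaced row or column.

On $\Sigma$, let $\hb'$ consist of powers of two within a factor $2$ of $\gb'$. Outside $\Sigma$, let $\hb'=\rho\hb$, where $\hb$ is the old scaling and $\rho$ is a small power of two. We check eqn.~(\ref{eq:balance}) for an entry $(a,b)$ of $\At'$ or $\Gb'$.
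\begin{itemize}
\item If $a,b\in\Sigma$, it follows from the bound for $\gb'$.
\item If $a\notin\Sigma$ and $b\in\Sigma$, the same bound forces the entry to be zero.
\item If $a,b\notin\Sigma$, the entry has not changed. For $\Gb'$ this holds because the columns of $\Gb'-\Gb$ are multiples of $\zb'$ for a row replacement, and of $\zb-\eb_j$ for a column replacement.
\item If $a\in\Sigma$ and $b\notin\Sigma$, it holds once $\rho$ is small enough. Cramer's rule bounds the entries of $\Gb'$ in terms of $n$ and the exponents and mantissa lengths in $\At'$, which gives an explicit choice of $\rho$.
\end{itemize}
So $\hb'$ is a scaling, with the same constant $K$. Its exponents stay polynomial in $m$, $\log(1/\epsilon)$ and the largest magnitude of an input exponent.

\paragraph{Updating the trees.}
Let $q=\lceil n^{1/k}\rceil$. For $\ell=0,\dots,k$, level $\ell$ stores the matrix, the scaling and an inverse tree from the last time at which the number of updates was divisible by $q^\ell$. Level $0$ is always current. Levels that are due together are rebuilt in decreasing order.

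Level $k$ is a single leaf. It is computed by Householder QR in the coordinates of the scaling, where the condition number is at most $N^2$. This takes $O(n^3)$ operations and has accuracy $N^{O(1)}u$~\cite[Ch.~19]{higham}. Level $\ell<k$ is computed from level $\ell+1$ by Theorem~\ref{thm:transfer} with $t=q^{\ell+1}$. All trees therefore have depth at most $k\lambda$ and size $O(3^kn\lambda)$.

Level $\ell$ is given accuracy $2^{-p_\ell}$. Theorem~\ref{thm:forward} requires $p_0=O((k\lambda)^2\log N)$, and Theorem~\ref{thm:transfer} requires $p_{\ell+1}=O(k\lambda p_\ell)$. Hence $O(\log^{k+2}n\cdot\log N)$ bits suffice. Errors pass only from a level to the one below it, so they do not accumulate over time.

A rebuild of level $\ell<k$ costs $O(q^{\ell+1}n^2\lambda^{O(1)})$ and occurs once every $q^\ell$ updates. Level $k$ costs $O(n^3)$ once every $q^k\ge n$ updates. Each request also uses one solve, of cost $O(n^2\lambda^3\log N)$. Since $m\ge n$ and $\log N=O(\log(m/\epsilon))$, the total is as claimed. There are $O(mn\lambda^{O(1)})$ sketches, each with fresh random bits, so they all succeed with probability at least $1-1/(2m)$. \qed

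\section{Future Work}\label{sec:future}
First, Lemma~\ref{lem:smooth} needs requests that are independent of the perturbation. An optimization method that chooses its next update from the computed solution need not satisfy this. A failed solve can always be detected in $O(n^2)$ operations by the Oettli--Prager test~\cite{op}, but we have no bound on how often adaptive requests could cause one. A deterministic replacement for the perturbation would settle the matter.

Second, the factor $n^{1/k}$ and the powers of $\log n$ in the precision come from nesting Theorem~\ref{thm:transfer}. It is open whether $n^2\,\mathrm{polylog}(n)$ operations and $O(\log(m/\epsilon))$ bits suffice, and whether a simplified variant is useful in practice.

Finally, the cost in Corollary~\ref{cor:ls} is nearly quadratic in the number of rows. For tall problems one would like the same componentwise guarantee at a cost governed by the number of columns.

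\appendix
\section{Proof of Lemma~\ref{lem:smooth}}
Condition on $\bb$. By structural nonsingularity, $f_0=\det\At$ is a nonzero polynomial of degree at most $n$ in the $\xi_{ij}$. Each $\xi_{ij}$ takes $\Omega(\epsilon K)$ values, so the Schwartz--Zippel lemma gives $f_0\ne0$ with probability $1-O(n/(\epsilon K))$. By Cramer's rule, $\xb=\At^{-1}\bb$ has entries $x_l=f_l/f_0$, and each of $f_0,\dots,f_n$ is affine in each entry of $\At$.

Put $L=K/(32n)$. Fix one of these polynomials $f$ and a pair $(i,j)$, and condition on all variables other than $\zeta=1+\xi_{ij}$. Then $f=\alpha_0+\alpha_1\zeta$ and $\At_{ij}\,\partial f/\partial\At_{ij}=\alpha_1\zeta$. The inequality $|\alpha_1\zeta|\le L|f|$ can fail only if $\alpha_1\ne0$ and $|\zeta+\alpha_0/\alpha_1|<2/L$. This has probability $O(1/(\epsilon L))$. Hence all $n^2(n+1)$ inequalities hold with probability $1-O(n^4/(\epsilon K))$. In that event, the quotient rule gives
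\begin{equation*}
|(\At^{-1})_{li}|\,|\At_{ij}|\,|x_j|=\big|\At_{ij}\,\partial x_l/\partial\At_{ij}\big|\le2L|x_l|.
\end{equation*}
Summing over $j$ shows that the profile $\gb$ satisfies $|(\At^{-1})_{li}|\,g_i\le(K/16)g_l$. The other inequality, $|\At_{ij}|\,g_j\le g_i$, holds by the definition of the profile. \qed

\section{Proof of Lemma~\ref{lem:sketch}}
We may assume that $r$ is at most the smaller dimension of $\Mb$. Let $\Mb_r$ be a best rank-$r$ approximation, with right singular vectors $\Vb_r$. Draw a matrix $\boldsymbol\Omega$ with $r$ columns and independent entries uniform on $[-1,1]$. The routine returns $\Yb=\Mb_r\boldsymbol\Omega+\Eb$ with $\|\Eb\|\le2ne$. Let $\Zb$ be the orthonormal factor in a QR factorization of $\Yb$, and compute $\widehat\Mb=\Zb(\Mb^T\Zb)^T$ with $r$ more calls.

The distance from one column of $\Vb_r^T\boldsymbol\Omega$ to the span of the others is at least the absolute inner product of the corresponding column of $\boldsymbol\Omega$ with a unit vector independent of that column. This unit vector has an entry of magnitude at least $n^{-1/2}$. So the distance is below $N^{-12}$ with probability at most $\sqrt n\,N^{-12}$. With probability at least $1-N^{-10}$, we therefore have $\|(\Vb_r^T\boldsymbol\Omega)^{-1}\|\le\sqrt n\,N^{12}$. Since
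\begin{equation*}
\Mb_r=(\Yb-\Eb)(\Vb_r^T\boldsymbol\Omega)^{-1}\Vb_r^T,
\end{equation*}
it follows that $\|(\Ib-\Zb\Zb^T)\Mb\|\le(1+2n^{3/2}N^{12})e$. The second round of calls adds at most $\sqrt n\,e$ to the error of $\widehat\Mb$.

Rounding $\boldsymbol\Omega$ and using Householder QR~\cite[Ch.~19]{higham} changes $\Eb$ by at most $N^{O(1)}u(\|\Mb\|+e)$, and returns $\Zb$ to within $N^{O(1)}u$. The final matrix product has a rounding error of the same relative order. \qed

\end{document}
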